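\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\begin{center}
{\Large\bf Merging Two Lanes of Autonomous Vehicles:\\[1mm]
Faster Exact Algorithms and a Conditional Cubic Lower Bound}

\vspace{5mm}
{\it Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We study the order in which autonomous vehicles from two lanes should pass a barrier, that is, single machine scheduling of two chains of jobs with release dates. For $n$ jobs of equal length, Gafarov and Werner minimized total weighted completion time and total weighted tardiness in $O(n^5)$ time. We obtain $O(n^3\log n)$ and $O(n^{7/2})$, respectively, for arbitrary processing times. If the processing times are equal and the due dates do not decrease along each lane, we also minimize total weighted tardiness in $O(n^3\log n)$ time. In this last case, the exponent 3 is optimal under either of two assumptions: that 3-Orthogonal Vectors in logarithmic dimension needs essentially cubic time, or that satisfiability of circuits of small linear depth needs essentially exhaustive search.
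\end{abstract}

\noindent{\bf Keywords:} Scheduling, Autonomous vehicles, Chains, Monge matrices, Fine-grained complexity

\noindent{\bf MSC classification:} 90B35, 90C39, 68Q17, 68Q25

\section{Introduction}

When two lanes merge, a controller of connected and autonomous vehicles (CAVs) can choose the order in which they pass. Vehicles on the same lane cannot overtake each other, and it may pay to leave the passage empty while an important vehicle approaches. This gives a single machine problem with two chains of jobs and release dates.

In \cite{GW}, Gafarov and Werner formulated this problem for jobs of equal length. Their Theorem~1 states that total weighted completion time and total weighted tardiness can be minimized in $O(n^5)$ time. We know of no better published bound. A routine change of the state space, described in Section~2, gives $O(n^4)$, and we regard this as the bound to beat.

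In \cite{BDEG}, Besa Vial et al.\ minimized the maximum delay of platoons at a merge of a fixed number of lanes. In \cite{DNSKH}, Dvo\v{r}\'ak et al.\ minimized the makespan for a fixed number of chains with time windows. Both dynamic programs record how many jobs of each chain are finished, and we use the same grid. They keep one earliest completion time per grid point, which is not sufficient for a sum objective.

In \cite{LRK}, our two objectives were shown to be NP-hard for an unbounded number of chains, even with unit jobs. In \cite{Baptiste}, polynomial algorithms were given for several problems with equal-length jobs and no precedence relations.

Here we prove the following bounds for two chains. Due dates are called \emph{ordered} if they are non-decreasing along each chain.

\begin{center}
\begin{tabular}{lllll}
\hline
Objective & Processing times & Due dates & Time & \\
\hline
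$\sum w_jC_j$ & arbitrary & -- & $O(n^3\log n)$ & Theorem \ref{t1}\\
$\sum w_jT_j$ & arbitrary & arbitrary & $O(n^{7/2})$ & Theorem \ref{t1}\\
$\sum w_jT_j$ & equal & ordered & $O(n^3\log n)$ & Theorem \ref{t2}\\
\hline
\end{tabular}
\end{center}

We also show that an exponent below 3 in the last row would give faster algorithms for 3-Orthogonal Vectors and for satisfiability of circuits of small linear depth (Corollary~\ref{cor}). This conditional lower bound concerns weighted tardiness only.

Several tools come from other areas. Distance tables between the sides of a subgrid, and their Monge property, are standard in string comparison and planar shortest paths \cite{AALM,CLZ,FR}. Our contribution is to show that the same tables serve many different amounts of idle time. The lower bound decodes a string from the fractional part of the idle time. Its recursive pattern is inspired by the constructions for parametric shortest paths of Carstensen \cite{Carstensen}, Mulmuley and Shah \cite{MS}, and Gajjar and Radhakrishnan \cite{GR}. The use of formulas evaluated on lists of strings as a source of hardness follows \cite{Williams,AHVW,AB}.

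Section 2 contains the model and the algorithm. Section 3 treats ordered due dates. Section 4 states the lower bound and reduces it to a scheduling construction, which is carried out in Section 5. Section 6 lists the remaining gaps.

\section{Two lanes and vehicles of different lengths}

Two lanes end at a barrier that one CAV can pass at a time. The CAVs are jobs forming two chains
\[
a_1\to\dots\to a_{n_1}\quad\text{(lane 1)},\qquad b_1\to\dots\to b_{n_2}\quad\text{(lane 2)},\qquad n=n_1+n_2.
\]
We make the following assumptions:
\begin{itemize}
\item job $J$ has a processing time $p_J>0$, a release date $r_J\ge0$, a weight $w_J\ge0$ and a due date $d_J$;
\item the machine is available from time 0, and preemption is not allowed;
\item in Theorems \ref{t1} and \ref{t2}, an arithmetic operation or a comparison takes constant time.
\end{itemize}
Let $C_J$ be the completion time of $J$ and $T_J=\max\{0,C_J-d_J\}$ its tardiness. In the notation of \cite{Graham}, the problem is $1|2\ chains,r_j|\sum w_jT_j$. The objective $\sum w_jC_j$ is the case where all due dates are zero. The model covers both the barrier problem and the turn to a main road from \cite[Sections 2 and 3]{GW}.

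By raising release dates, we may assume that $r_{J'}\ge r_J+p_J$ whenever $J\to J'$. This does not change the feasible schedules. It also suffices to start every job as early as the chosen sequence permits.

The \emph{grid} has the vertices $(i,j)$ with $0\le i\le n_1$ and $0\le j\le n_2$. The arc from $(i-1,j)$ to $(i,j)$ represents $a_i$, and the arc from $(i,j-1)$ to $(i,j)$ represents $b_j$. Feasible sequences are the paths from $(0,0)$ to $(n_1,n_2)$. The \emph{jobs of} $x=(i,j)$ are $a_1,\dots,a_i,b_1,\dots,b_j$, and $P(x)$ is their total processing time. Put
\[
h_1(x)=r_{a_i}+p_{a_i}-P(x),\qquad h_2(x)=r_{b_j}+p_{b_j}-P(x),\qquad h=\max\{h_1,h_2\},
\]
where $r+p$ is read as 0 for the index 0. The function $h_1$ is non-decreasing in $i$ and strictly decreasing in $j$. The same holds for $h_2$ with $i$ and $j$ exchanged.

A \emph{state} $(x,s)$, where $s\ge h(x)$, means that the jobs of $x$ are finished at time $P(x)+s$. Thus $s$ is the idle time so far. Suppose that the next job $J$ is on lane 1 and is represented by the arc $(x,y)$. It is completed at time
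\[
\max\{P(x)+s,r_J\}+p_J=P(y)+\max\{s,h_1(y)\}=P(y)+\max\{s,h(y)\},
\]
since $h_2(y)<h_2(x)\le s$. Lane 2 is symmetric. Let $c_s(x,y)=w_J\max\{0,P(y)+s-d_J\}$, and let $V_s(x)$ be the least cost of the remaining jobs in the state $(x,s)$. Then $V_s(n_1,n_2)=0$, and at all other vertices
\begin{equation}\label{rec}
V_s(x)=\min_{\text{arcs }(x,y)}\{c_{s'}(x,y)+V_{s'}(y)\},\qquad\text{where }s'=\max\{s,h(y)\}.
\end{equation}
The optimal value is $V_0(0,0)$.

\medskip
\noindent{\bf Example.} Let $a_1,b_1,b_2$ have length 2, release dates $1,0,2$, weights $10,1,1$ and due dates 0. The sequence $(b_1,a_1,b_2)$ has no idle time and costs $2+40+6=48$. The sequence $(a_1,b_1,b_2)$ passes through $(1,0)$, where $h=1$. It has one unit of idle time and costs only $30+5+7=42$.
\medskip

Only idle times from the set $\Theta=\{h(x):h(x)\ge0\}$ occur, and $|\Theta|=O(n^2)$. Hence (\ref{rec}) can be evaluated in $O(n^4)$ time. To be faster, we have to skip most of the states.

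\begin{theorem}\label{t1}
The problem $1|2\ chains,r_j|\sum w_jT_j$ can be solved in $O(n^{7/2})$ time, and the problem $1|2\ chains,r_j|\sum w_jC_j$ in $O(n^3\log n)$ time.
\end{theorem}

\begin{proof}
We use two published results.
\begin{itemize}
\item A plane digraph with $\nu$ vertices and non-negative arc lengths can be preprocessed in $O(\nu\log\nu)$ time so that the distance from any vertex of the outer face to any vertex is found in $O(\log\nu)$ time \cite{Klein}.
\item A matrix $M$ is \emph{Monge} if $M_{xy}+M_{x'y'}\le M_{xy'}+M_{x'y}$ for $x<x'$ and $y<y'$. If each element is available in constant time, all row minima can be found in time linear in the number of rows plus the number of columns \cite{SMAWK}.
\end{itemize}

\noindent{\bf Boxes.} Let $m_0$ be the least power of two greater than $n$. For $m=1,2,4,\dots,m_0$, the \emph{box} $(\alpha,\beta)$ of size $m$ consists of the vertices with $\lfloor i/m\rfloor=\alpha$ and $\lfloor j/m\rfloor=\beta$. Empty boxes are ignored. The \emph{entries} of a box are the vertices of its first row and first column. Its \emph{exits} are the vertices with an arc leaving the box, together with $(n_1,n_2)$ if the box contains it. An arc with both ends in the box is \emph{inner}.

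The algorithm has one stage for each $s\in\Theta$, in decreasing order. At stage $s$, an arc $(x,y)$ of a job $J$ is \emph{late} if $P(y)+s>d_J$. A box is
\begin{itemize}
\item \emph{blocked} if $h>s$ on the whole box;
\item \emph{regular} if $h<s$ on the whole box and no job has both a late and a non-late inner arc;
\item \emph{critical} otherwise.
\end{itemize}
The minimum and maximum of $h$ on all boxes are computed beforehand in $O(n^2)$ time. A box of size $m$ is then classified in $O(m)$ time by testing the first and the last inner arc of each job.

\medskip
\noindent{\bf Passing a regular box.} Let $B$ be a regular box of size $m$. For an exit $y$, let $\widehat V(y)$ be the minimum in (\ref{rec}) over the arcs from $y$ that leave $B$, with $\widehat V(n_1,n_2)=0$. Suppose that these values are known. We show how to find $V_s$ at all entries in $O(m)$ time, using a table that is seldom rebuilt.

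Let $\mathcal T(s)$ be the set of jobs with late inner arcs in $B$. It only shrinks as $s$ decreases, so it takes at most $2m$ values. Fix a number
\[
Z>\Bigl(P(n_1,n_2)+\max\Theta+\max_J|d_J|\Bigr)\sum_Jw_J.
\]
It exceeds the cost of every path and every value $V_s(x)$. When $B$ is first used with a new set $\mathcal T$, say at stage $s_0$, give its inner arcs the lengths $c_{s_0}$ and add their reversals with length $2Z$. Tabulate the distances $\dist(x,y)$ from entries to exits. This takes $O(m^2\log 2m)$ time by \cite{Klein}.

Order both the entries and the exits by $j-i$. If $x<x'$ and $y<y'$, these vertices lie on the outer face in the cyclic order $x,x',y',y$. Shortest paths from $x$ to $y'$ and from $x'$ to $y$ therefore share a vertex. Exchanging their final parts shows that $\dist$ is Monge.

Let $\omega(x)$ be the total weight of the jobs of $x$ that belong to $\mathcal T$. At every stage $s$ at which $B$ is regular with this set $\mathcal T$, each entry $x$ satisfies
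\begin{equation}\label{box}
V_s(x)=\min_{\text{exits }y}\bigl\{\dist(x,y)+(s-s_0)(\omega(y)-\omega(x))+\widehat V(y)\bigr\}.
\end{equation}
Indeed, no idle time is added along inner arcs, since $h<s$ on $B$. An inner arc of $J$ has $c_s-c_{s_0}=(s-s_0)w_J$ if $J\in\mathcal T$, and $c_s=c_{s_0}=0$ otherwise. All grid paths from $x$ to $y$ contain the same jobs. So, if there is such a path, the first two terms in (\ref{box}) give the least $c_s$-cost of one. If there is none, their sum exceeds $Z$, and $y$ does not affect the minimum.

Adding terms that depend only on the row or only on the column preserves the Monge property. The values of $\omega$ are obtained from prefix sums. Thus (\ref{box}) is evaluated for all entries in $O(m)$ time by \cite{SMAWK}. The total work on tables, over all boxes and stages, is
\begin{equation}\label{tables}
\sum_m (m_0/m)^2\cdot 2m\cdot O(m^2\log 2m)=O(n^3\log n).
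\end{equation}

\noindent{\bf One stage.} Start with the box of size $m_0$. Split every critical box of size $m>1$ into its sub-boxes of size $m/2$, and visit them recursively in decreasing lexicographic order. Skip a blocked box, and treat a regular box by (\ref{box}). A critical box of size 1 is a vertex $x$ with $h(x)=s$. For it, compute $V_s(x)$ by (\ref{rec}) and store the value permanently. Every vertex with $h(x)=s$ is reached, because all boxes containing it are critical.

The visited boxes that are not split partition the grid. Consider an arc $(x,y)$ from one part to another. If $h(y)>s$, the required value $V_{h(y)}(y)$ was stored at an earlier stage. If $h(y)\le s$, then $y$ is an entry of a part that is not blocked and was visited earlier in this stage. Hence every value is available when it is needed. The last stage gives $V_0(0,0)$, since $h(0,0)=0$.

\medskip
\noindent{\bf Counting critical boxes.} Every visited box other than the first is a sub-box of a critical box. Apart from the tables, a stage therefore takes $O(n+\sum_m mk_m)$ time, where $k_m$ is the number of critical boxes of size $m$.

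A critical box is of the \emph{first kind} if $\min h\le s\le\max h$ on it. Then $h_1$ or $h_2$ satisfies the same inequalities. If $\alpha'>\alpha$ and $\beta'<\beta$, every value of $h_1$ on the box $(\alpha',\beta')$ is strictly greater than every value on the box $(\alpha,\beta)$. The reverse holds for $h_2$. So at most two boxes of the first kind have a given sum $\alpha+\beta$. There are $O(n/m)$ of them, and they contribute $O(n\log n)$ per stage.

In every other critical box, some job has both a late and a non-late inner arc. We say that such a box is of the \emph{second kind}. The value $P(y)$ increases along the parallel arcs of one job, so each job accounts for at most one box of each size. The contribution per stage is
\[
O\Bigl(\sum_m m\min\{n,(m_0/m)^2\}\Bigr)=O(n^{3/2}),
\]
because the terms decrease geometrically on both sides of $m=\sqrt n$. If all due dates are zero, every arc is late, and there are no boxes of the second kind. Multiplying by $|\Theta|=O(n^2)$ and adding (\ref{tables}) gives both bounds.

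To recover a schedule, follow the minimizing arcs in (\ref{rec}). At most $n+1$ values of $s$ occur along the path. For each of them, recompute $V_s$ at all vertices with $h\le s$ from the stored values. This takes $O(n^3)$ time in total.
\end{proof}

The procedure can be summarized as follows.

\medskip
\noindent{\bf Algorithm BOX}
\begin{itemize}
\item[1.] Adjust the release dates. Compute $h$, $\Theta$ and the extrema of $h$ on all boxes.
\item[2.] FOR EACH $s\in\Theta$ in decreasing order DO Visit(the whole grid), where Visit($B$) is:
\begin{itemize}
\item[2.1] IF $B$ is blocked, do nothing;
\item[2.2] ELSE IF $B$ is regular, build its table if the set $\mathcal T(s)$ is new, and evaluate (\ref{box});
\item[2.3] ELSE IF $B=\{x\}$ has size 1, evaluate (\ref{rec}) and store $V_s(x)$;
\item[2.4] ELSE visit the sub-boxes of $B$ in decreasing lexicographic order.
\end{itemize}
\item[3.] Return $V_0(0,0)$ and recover a schedule.
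\end{itemize}

\section{Two lanes with ordered due dates}

We now return to vehicles of equal length and suppose that no vehicle is due before the one in front of it. This holds, for instance, if each due date is the arrival time at the barrier plus an allowance that depends only on the lane.

\begin{theorem}\label{t2}
With ordered due dates, Algorithm BOX solves $1|2\ chains,p_j=p,r_j|\sum w_jT_j$ in $O(n^3\log n)$ time.
\end{theorem}

\begin{proof}
It suffices to show that, at each stage, $O(n/m)$ boxes of size $m$ are of the second kind. Suppose that $a_i$ has a late and a non-late inner arc in the box $(\alpha,\beta)$. Then $\alpha=\lfloor i/m\rfloor$ and
\[
(\alpha+\beta)mp\le d_{a_i}-s<(\alpha+\beta+2)mp .
\]
Thus $g_i=\lfloor(d_{a_i}-s)/(mp)\rfloor$ equals $\alpha+\beta$ or $\alpha+\beta+1$, and a pair $(\lfloor i/m\rfloor,g_i)$ accounts for at most two boxes. Both coordinates of these pairs are non-decreasing in $i$ and are integers between 0 and $2m_0/m$. Hence there are $O(n/m)$ different pairs. The same argument applies to lane 2.
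\end{proof}

\section{A conditional lower bound for ordered due dates}

We reduce from the following problem, which we call {\sc Triple}. The input consists of three lists of $N$ strings from $\{0,1\}^\ell$ and a formula in $3\ell$ variables. The formula has depth $\Delta\ge1$, binary AND and OR gates, and literals at its leaves. The question is whether it is satisfied by some triple with one string from each list.

\begin{theorem}\label{t3}
Fix an integer $k\ge2$. An instance of {\sc Triple} can be transformed into a threshold and an instance of $1|2\ chains,p_j=p,r_j|\sum w_jT_j$ with ordered due dates and
\[
n=O\bigl(8^\Delta\,2^{\ell/(k-1)}N\bigr)
\]
jobs, such that the answer is yes exactly if the optimal value is below the threshold. The job data are non-negative integers bounded by $n^{O(1)}$, and the transformation takes $n(\log n)^{O(1)}$ time. The hidden constants depend only on $k$.
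\end{theorem}

The problem 3-Orthogonal Vectors is the case of {\sc Triple} that asks for a triple with no coordinate equal to 1 in all three strings.

\begin{corollary}\label{cor}
Let $0<\varepsilon\le1$. Suppose that the problem of Theorem \ref{t2} with integer data can be solved in time $n^{3-\varepsilon}$ times a polynomial in the largest bit length of an input number. Then both of the following hold.
\begin{itemize}
\item[(a)] For every constant $c$, 3-Orthogonal Vectors with $\ell\le c\log N$ can be solved in $O(N^{3-\varepsilon/2})$ time.
\item[(b)] For some $\delta>0$, satisfiability of AND/OR/NOT circuits with $\nu$ inputs, fan-in at most two and depth at most $\delta\nu$ can be decided in $O(2^{(1-\varepsilon/4)\nu})$ time.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), the formula has depth $O(\log\log N)$, so $n\le N^{1+c/(k-1)+o(1)}$. It suffices to take $k$ large. In (b), unfold the circuit into a formula and push the negations to the leaves. Split the inputs into three parts of size at most $\ell=\lceil\nu/3\rceil$, and let each list contain all $2^\ell$ strings. Then $n=O(2^{\nu(1/3+1/(3k-3)+3\delta)})$. Take $k$ large and $\delta$ small.
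\end{proof}

So the exponent in Theorem \ref{t2} is optimal if at least one of (a) and (b) fails for every $\varepsilon>0$. We know of no algorithm achieving either. The Exponential Time Hypothesis and its strong form, which concern clauses of bounded width, have recently been refuted (see \cite{MIT}) and are not used here.

The proof of Theorem \ref{t3} has three steps. We encode the formula by a function of integer variables, rewrite this function using convex costs, and realize these costs by jobs.

Let $U$ and $L$ be positive integers, and let $\mathcal K$ be a set of at most $U$ non-negative integers. Consider variables $\sigma,u_1,\dots,u_L\in\{0,\dots,U\}$ and $\kappa\in\mathcal K$. A function of these variables is \emph{admissible} if it is a sum of terms of the forms
\[
f(\sigma),\quad f(\kappa),\quad f(u_l),\quad f(u_l+\sigma),\quad c\,\kappa u_l,\quad -Ku_lu_{l+1}.
\]
Here each $f$ is an arbitrary integer-valued table, $c$ is an integer, and $K$ is a non-negative integer.

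\begin{lemma}\label{l1}
For an instance of {\sc Triple}, one can construct an admissible function $E\ge0$ with $L=O(2^\Delta)$ and $U=O(2^\Delta2^{\ell/(k-1)}N)$ such that $\min E=0$ exactly if the answer is yes.
\end{lemma}

\begin{proof}
Make the formula a complete binary tree of depth $\Delta$ by replacing literals by conjunctions of copies of themselves. Put
\[
m=2^{\lceil\ell/(k-1)\rceil},\qquad H=2^\Delta m,\qquad U=2HN+km.
\]
Append zeros to each string of the third list and read it as a number $\kappa=\sum_{t=1}^k\kappa_tm^{k-t}$ with digits $0\le\kappa_t<m$ and $\kappa_k=0$. These numbers form $\mathcal K$.

The variables $u_l$ are listed along a depth-first traversal of the tree. A gate gets three variables: before, between and after its two subtrees. A leaf gets $2^k$ consecutive variables, denoted by $u_S$ for $S\subseteq\{1,\dots,k\}$. They are in reflected Gray code order: the list for $k$ is the list for $k-1$, followed by its reversal with $k$ added to every set. The list starts with $\emptyset$ and ends with $\{k\}$. By induction, for every $t$ and $T\subseteq\{t+1,\dots,k\}$, there is a set $S\subseteq\{1,\dots,t-1\}$ such that $S\cup T$ and $S\cup T\cup\{t\}$ are neighbors.

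We impose groups of conditions numbered $0,\dots,k+1$. For group $t$, we give an admissible function $E_t$ with the following property: if all earlier groups hold, then $E_t\ge0$, with equality exactly if group $t$ holds.

\medskip
\noindent{\bf Group 0.} We require that $H$ divides $\sigma$, that the variables of the root are less than $2N$, and that $HN\le u_\emptyset+\sigma<2HN$ at every leaf. Moreover, let $u$ and $u'$ be neighboring variables of a gate and of its child, respectively. We require $u'-2u\in\{0,1\}$ if the child is a gate, and $u'=mu$ if it is a leaf. The function $E_0$ is the sum of the indicators of violation of the first three requirements and of the respective terms $(u'-2u)(u'-2u-1)$ and $(u'-mu)^2$.

\medskip
\noindent{\bf Group $t$, for $1\le t\le k$.} At every leaf, we require
\[
u_{T\cup\{t\}}=u_T+\kappa_t\qquad\text{for all }T\subseteq\{t+1,\dots,k\}.
\]
Removing the smallest element of a set repeatedly, we see that the earlier groups imply
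\begin{equation}\label{shift}
u_{S\cup T'}=u_{T'}+\sum_{\tau\in S}\kappa_\tau\qquad\text{for }S\subseteq\{1,\dots,t-1\},\ T'\subseteq\{t,\dots,k\}.
\end{equation}
Fix a leaf and a set $T$, and put
\[
y=u_{T\cup\{t\}}-u_T,\qquad b=m^{k-t},\qquad \rho=\kappa-\sum_{\tau<t}\kappa_\tau m^{k-\tau},\qquad \psi(y)=by^2+(b-1-2\rho)y.
\]
Since $\psi(y+1)-\psi(y)=2(b(y+1)-\rho)-1$, the unique integer minimizer of $\psi$ is $\lfloor\rho/b\rfloor=\kappa_t$.

Under (\ref{shift}), the difference $\psi(y)-\psi(\kappa_t)$ agrees with an admissible function. Indeed, $\psi(\kappa_t)$ depends only on $\kappa$. The number $y$ equals the difference of two neighboring variables, which takes care of $by^2$, $(b-1)y$ and $-2\kappa y$. The remaining terms are integer multiples of
\[
2\kappa_\tau y=u_{T\cup\{\tau,t\}}^2-u_{T\cup\{t\}}^2-u_{T\cup\{\tau\}}^2+u_T^2\qquad(\tau<t).
\]
Let $E_t$ be the sum of these admissible functions over all leaves and all $T$.

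\medskip
\noindent{\bf Group $k+1$.} Suppose that groups $0,\dots,k$ hold. At a leaf, $u_{\{t\}}=u_\emptyset+\kappa_t$ for all $t$. In particular, its first and last variables agree. Going up the tree, we find that the three variables of every gate agree. Call the parity of their value the \emph{bit} of the gate. The solutions of these groups correspond exactly to the choices of $\kappa\in\mathcal K$, two indices $\alpha,\beta\in\{0,\dots,N-1\}$, and one bit per gate. Namely, $\sigma=H(N+\beta-\alpha)$, and at each leaf
\begin{equation}\label{leaf}
u_\emptyset=H\alpha+m\chi,\qquad u_\emptyset+\sigma=H(N+\beta)+m\chi,\qquad u_{\{t\}}=H\alpha+m\chi+\kappa_t,
\end{equation}
where the binary digits of $\chi<2^\Delta$ are the bits of the ancestors of the leaf. For every such choice, all variables lie in $\{0,\dots,U\}$.

Let $\alpha$, $\beta$ and $\kappa$ specify the three strings, and let the bit of a gate point to one of its children. A leaf is \emph{selected} if the bits of all its OR ancestors point towards it. The formula is true exactly if the bits can be chosen so that all selected literals are true. Group $k+1$ requires that every selected literal is true. For each leaf, a single one of the quantities in (\ref{leaf}) determines both $\chi$ and the value of its literal. Hence the number of selected false literals agrees with an admissible function $E_{k+1}$.

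\medskip
Finally, take an integer $B$ greater than all values $|E_t|$ and put $E=\sum_{t=0}^{k+1}B^{k+1-t}E_t$. If all groups hold, then $E=0$. If $t$ is the first violated group and $e=k+1-t$, then $E\ge B^e-(B-1)\sum_{i=0}^{e-1}B^i=1$.
\end{proof}

In the schedule, $\sigma$ will be the integer part of the idle time and $\kappa$ will determine its fractional part. Put
\[
\eta=\frac1{8(1+\max\mathcal K)},\qquad \phi=\eta\kappa\in[0,1/8),\qquad s=\sigma+\phi,\qquad D=4U+1.
\]
A \emph{convex form of length $L$} is a function
\begin{equation}\label{form}
\Phi=G(\kappa)+\lambda s+\sum_{l=1}^LF_l(v_l+s)+\sum_{l=1}^{L-1}K_lv_lv_{l+1}
\end{equation}
of $\sigma\in\{0,\dots,U\}$, $\kappa\in\mathcal K$ and $v_1,\dots,v_L\in\{0,\dots,3U\}$. Here $G$ is a rational table, and $\lambda$ and $K_l\ge0$ are integers. Each $F_l$ is convex and piecewise linear on $[0,D]$, with breakpoints and slopes in $\frac12\mathbb Z$. The function $\Phi$ itself need not be convex.

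\begin{lemma}\label{l2}
For every admissible function $E$, one can construct a convex form $\Phi$ of length $2L+2$ with $\min\Phi=\min E$.
\end{lemma}

\begin{proof}
Write $v'=v_{2L+1}$ and $v''=v_{2L+2}$, and consider the penalty
\[
\Pi=2\sum_{l=1}^L(v_{2l-1}+v_{2l}+s-2U)^2+2L(v'+2s-2U)^2+L(2v'+v''+s-4U)^2-11L\phi^2.
\]
Each squared bracket has the form $(z+c\phi)^2$ with an integer $z$ and $c\in\{1,2\}$. It equals $c^2\phi^2$ if $z=0$, and is at least $c^2\phi^2+1/2$ otherwise. So $\Pi$ vanishes at the points
\begin{equation}\label{zeros}
v_{2l-1}=u_l,\quad v_{2l}=2U-\sigma-u_l,\quad v'=2U-2\sigma,\quad v''=3\sigma\qquad(0\le u_l\le2U-\sigma),
\end{equation}
and $\Pi\ge1/2$ elsewhere. Expanding the squares shows that, up to a function of $\kappa$ and an integer linear function of $(v,s)$, the penalty equals
\begin{equation}\label{expand}
2\sum_{l=1}^{2L}(v_l+s)^2+4\sum_{l=1}^Lv_{2l-1}v_{2l}+6L(v'+s)^2+L(v''+s)^2+4Lv'v''.
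\end{equation}
Here a remainder $-2Ls^2$ from the sum over $l$ is cancelled by a remainder $2Ls^2$ from the two other brackets.

Extend the tables of $E$ by zeros, and add a sufficiently large penalty for each $u_l>U$. The minimum of $E$ over the points (\ref{zeros}) is then its original minimum. At these points,
\begin{gather*}
u_l+\sigma=v_{2l-1}+\sigma,\qquad u_l=2U-(v_{2l}+\sigma),\qquad \sigma=2U-(v'+\sigma),\qquad \kappa=\phi/\eta,\\
-u_lu_{l+1}=v_{2l}v_{2l+1}-2Uu_{l+1}+\tfrac12\bigl((u_{l+1}+\sigma)^2-u_{l+1}^2-\sigma^2\bigr).
\end{gather*}
Therefore $E$ agrees on (\ref{zeros}) with a function
\[
\widetilde E=f_0(\kappa)+\sum_{l=1}^{2L+2}\bigl(f_l(v_l+\sigma)+\phi\,g_l(v_l+\sigma)\bigr)+\sum_{l=1}^{L-1}K'_lv_{2l}v_{2l+1}.
\]
Here the $K'_l$ are non-negative integers, the $f_l$ take values in $\frac12\mathbb Z$, and the $g_l$ take integer values. We extend the tables with $l\ge1$ by zeros to $\{0,\dots,D\}$. For an integer $M>4\max|\widetilde E|$, the function $\Phi=M\Pi+\widetilde E$ has the minimum $\min E$.

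It remains to bring $\Phi$ into the form (\ref{form}). Let $M_l\ge M$ be $M$ times the coefficient of $(v_l+s)^2$ in (\ref{expand}). Let $F_l$ interpolate linearly the values
\[
F_l(z)=M_lz^2+f_l(z),\qquad F_l(z+\tfrac12)=M_l(z+\tfrac12)^2+f_l(z)+\tfrac12g_l(z)
\]
at the integers and half-integers of $[0,D]$. Its slopes lie in $\frac12\mathbb Z$. Its second differences are at least $M_l/2-6\max\{\|f_l\|_\infty,\|g_l\|_\infty\}$, so it is convex once $M$ is large enough. For an integer $z$,
\[
F_l(z+\phi)=M_l(z+\phi)^2+f_l(z)+\phi\,g_l(z)+M_l\phi(\tfrac12-\phi).
\]
We use this with $z=v_l+\sigma$. The last term depends only on $\kappa$ and is compensated in $G$. The linear terms omitted from (\ref{expand}) are absorbed into the $F_l$ and $\lambda s$ by writing $v_l=(v_l+s)-s$.
\end{proof}

\section{Two lanes that simulate a convex form}

In the following instance, each lane has a head and a tail. The heads let the schedule choose its idle time $s$, and the tails let it choose the variables $v_l$.

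\begin{lemma}\label{l3}
For a convex form $\Phi$ of length $L$, one can construct a number $Y$ and an instance with two chains, $O(L^2U)$ unit jobs and ordered due dates whose minimum total weighted tardiness OPT satisfies
\[
\min\Phi\le \mathrm{OPT}-Y<\min\Phi+1/2.
\]
All dates are multiples of $\eta$, and all weights are multiples of $1/2$.
\end{lemma}

\begin{proof}
Let $\phi_1<\dots<\phi_q$ be the possible values of $\phi$, and let $G_1,\dots,G_q$ be the corresponding values of $G$. Some jobs are called \emph{hard}. Their weight will be so large that they must be on time. The numbers $W$, $W_0$, $\theta$ and $\zeta_i$ below are fixed later, in this order.

\medskip
\noindent{\bf The jobs.} The head of lane 1 is $x_1,y_1,\dots,x_U,y_U,z_1,\dots,z_q,z^*$, with the following data.
\begin{center}
\begin{tabular}{llll}
\hline
Job & Release date & Due date & Weight\\
\hline
$x_i$ & $3i-5/2$ & $3i-3/2$ & $2\theta$\\
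$y_i$ & $3i-1$ & $3i$ & hard\\
$z_i$ & $3U+i-1+\phi_i$ & $3U+i+\phi_i$ & hard if $i=1$, otherwise $\zeta_i$\\
$z^*$ & $0$ & $3U+q+5/2$ & hard\\
\hline
\end{tabular}
\end{center}
All other jobs are released at time 0. The head of lane 2 consists of $U+1$ \emph{fillers} of weight 0 and then a job $c$ of weight $W_0$. These jobs have the due date 0. The two heads contain $n_0=3U+q+3$ jobs.

The tails consist of \emph{platoons} $A_1,\dots,A_L$ of $\Lambda=3UL+3D$ jobs each and \emph{queues} $Q_1,\dots,Q_L$ of $3U$ jobs each. The tail of lane 1 is $A_1,Q_2,A_3,Q_4,\dots$, and that of lane 2 is $Q_1,A_2,Q_3,A_4,\dots$. By convexity, we can write
\[
F_l(t)=F_l(0)+\gamma_{l,0}\,t+\sum_{i=1}^{2D-1}\gamma_{l,i}\max\{0,t-i/2\},\qquad \gamma_{l,i}\ge0\ \text{ for }i\ge1.
\]
With $K_0=0$, put
\[
t_l=n_0+(l-1)(\Lambda+3U),\quad \omega_l=\sum_{i<l}K_i,\quad \xi_l=\omega_l\Lambda+3UK_{l-1},\quad \mu_l=\gamma_{l,0}+\xi_l.
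\]
The $i$-th job of $A_l$ has the due date $t_l+\frac32\min\{i,2D\}$. It has the weight $\gamma_{l,i}$ if $i<2D$, is hard if $i=2D$, has the weight 0 if $2D<i<\Lambda$, and has the weight $W\Lambda+\mu_l$ if $i=\Lambda$. Every job of $Q_l$ has the weight $W+\omega_l$ and the due date of the job directly in front of $Q_l$ on its lane. The due dates are ordered, because those in the heads are ordered and less than $t_1$, and those in $A_l$ lie in $[t_l,t_{l+1}]$.

\medskip
\noindent{\bf The heads.} Call a schedule \emph{proper} if all hard jobs are on time and every job starts as early as the sequence permits. In a proper schedule, $y_i$ occupies $[3i-1,3i]$. The interval $[3i-3,3i-1]$ contains $x_i$ and at most one job of lane 2. If it contains such a job, then $x_i$ comes second and costs $\theta$. Otherwise, $x_i$ is on time and the interval contains one unit of idle time. Let $\sigma$ be the number of intervals of the latter type.

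The job $z_1$ is the next job after $y_U$. Let $e$ be the largest index such that no job of lane 2 lies between $z_1$ and $z_e$. The jobs $z_1,\dots,z_e$ end at their due dates. If $e<q$, a job of lane 2 follows $z_e$, and then every later $z_i$ is released by the time its turn comes. So there is no idle time after $z_e$, and the total idle time is $s=\sigma+\phi_e$. Since $z^*$ is on time, at most one job of lane 2 lies between $z_1$ and $z^*$. Hence the head of lane 1 costs
\[
\theta(U-\sigma)+\Gamma_e,\qquad\text{where}\quad\Gamma_e=\sum_{i>e}\zeta_i(1+\phi_e-\phi_i).
\]
At most $U+1$ jobs of lane 2 precede $z^*$, and these are fillers. Consequently, $c$ and all tail jobs follow $z^*$. Each of them is completed at time $\pos+s$, where $\pos$ is its position in the sequence. Conversely, by placing the fillers appropriately, every pair $(\sigma,e)$ can be obtained with the heads in the first $n_0$ positions and their hard jobs on time.

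\medskip
\noindent{\bf The tails.} Given $v$, let $Q_l^-$ consist of the first $v_l$ jobs of $Q_l$, and $Q_l^+$ of the others. A \emph{canonical} schedule for $(\sigma,e,v)$ processes the heads as just described and continues with
\[
Q_1^-,\ A_1,\ Q_2^-,\ Q_1^+,\ A_2,\ Q_3^-,\ Q_2^+,\ A_3,\ \dots,\ A_L,\ Q_L^+ .
\]
Here $A_l$ starts at time $t_l+v_l+s$. For $i\le2D$, its $i$-th job has the tardiness $\max\{0,v_l+s-i/2\}$. As $v_l+s\le D$, the schedule is proper.

A \emph{block} is a platoon or a single job of a queue. For a block $X$, let $\pos(X)$ and $C(X)$ refer to its last job. Let $f$ be the total weighted tardiness, and obtain $f^*$ from $f$ by replacing $T_J$ by $C_J-d_J$ for the last job $J$ of each block. All weights will be non-negative, so $f^*\le f$. In a canonical schedule, $C(A_l)\ge t_l+3D$, and so no block ends before the due date of its last job. Thus $f^*=f$ on canonical schedules.

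On proper schedules, with $W_1=W_0+W(n-n_0)$, we have
\begin{equation}\label{cost}
f^*=\const-\theta\sigma+\Gamma_e+W_1s+W_0\pos(c)+W\sum_X|X|\pos(X)+\Psi,
\end{equation}
where the constant does not depend on the schedule, and
\[
\Psi=\sum_{l=1}^L\Bigl(\mu_lC(A_l)+\omega_l\sum_{J\in Q_l}C_J+\sum_{i=1}^{2D-1}\gamma_{l,i}T_{l,i}\Bigr).
\]
Here $T_{l,i}$ is the tardiness of the $i$-th job of $A_l$. All completion times are at most $2n$, so
\[
|\Psi|\le R:=2n\sum_l\Bigl(|\mu_l|+3U\omega_l+\sum_{i\ge1}\gamma_{l,i}\Bigr).
\]
Choose integers $W>2R$ and $W_0>Wn^2+2R$. In particular, $W\Lambda+\mu_l>0$.

We claim that every proper schedule can be replaced by a canonical one with the same $(\sigma,e)$ without increasing $f^*$. The job $c$ is the last of all head jobs, so $\pos(c)\ge n_0$. If $\pos(c)>n_0$, any such canonical schedule is better, by the choice of $W_0$. Suppose that $\pos(c)=n_0$, and list the blocks $X_1,X_2,\dots$ in order of completion. Then
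\[
\pos(X_i)\ge n_0+|X_1|+\dots+|X_i|,
\]
with equality for all $i$ exactly if no block is interrupted. The sum $\sum_i|X_i|(n_0+|X_1|+\dots+|X_i|)$ does not depend on the order of the blocks. An interruption therefore adds at least $W>2R$ to the corresponding term of (\ref{cost}), and again a canonical schedule is better.

So suppose that no block is interrupted. If the platoons are not in the order $A_1,\dots,A_L$, some $A_l$ is preceded by at least $l$ others. It then starts no earlier than $n_0+l\Lambda>t_l+D$, and its hard job is tardy, a contradiction. By the lane orders, $Q_l$ lies after $A_{l-1}$ and before $A_{l+1}$, where these exist. Thus $A_l$ splits it into parts $Q_l^-$ and $Q_l^+$. It only remains to decide how $Q_l^+$ and $Q_{l+1}^-$ are merged between $A_l$ and $A_{l+1}$. Since $\omega_{l+1}\ge\omega_l$, it is optimal to put $Q_{l+1}^-$ first. This proves the claim.

\medskip
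\noindent{\bf The cost of a canonical schedule.} Compared with the case $v=0$, each job of $Q_l^-$ has overtaken the platoon $A_l$ and, if $l>1$, the $3U-v_{l-1}$ jobs of $Q_{l-1}^+$. Therefore
\begin{align*}
\sum_l\omega_l\sum_{J\in Q_l}C_J
&=\const+3Us\sum_l\omega_l-\sum_l\omega_l\Lambda v_l-\sum_{l<L}K_lv_{l+1}(3U-v_l)\\
&=\const+3Us\sum_l\omega_l-\sum_l\xi_lv_l+\sum_{l<L}K_lv_lv_{l+1}.
\end{align*}
Since $\mu_lC(A_l)=\const+(\gamma_{l,0}+\xi_l)(v_l+s)$, we get
\[
\Psi=\const+\lambda's+\sum_lF_l(v_l+s)+\sum_{l<L}K_lv_lv_{l+1},\qquad\lambda'=\sum_l(\xi_l+3U\omega_l).
\]
Put $\theta=W_1+\lambda'-\lambda$, where we increase $W_0$ if necessary so that $\theta\ge2\max_e|G_e|/\eta$. Let $\Gamma_e^*=G_e-G_q+\theta(\phi_q-\phi_e)$. Then $\Gamma_1^*\ge\dots\ge\Gamma_q^*=0$, and (\ref{cost}) becomes
\begin{equation}\label{final}
f=Y+\Phi+(\Gamma_e-\Gamma_e^*)
\end{equation}
for a constant $Y$.

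For $e=q-1,\dots,1$, let $\zeta_{e+1}$ be the least non-negative multiple of $1/2$ for which $\Gamma_e\ge\Gamma_e^*$. Then $\Gamma_e<\Gamma_e^*+1/2$, by downward induction from $\Gamma_q=0$. If $\zeta_{e+1}>0$, this follows from minimality, since the coefficient of $\zeta_{e+1}$ lies in $[7/8,1]$. If $\zeta_{e+1}=0$, then $\Gamma_e\le\Gamma_{e+1}<\Gamma_{e+1}^*+1/2\le\Gamma_e^*+1/2$.

Finally, all dates are multiples of $\eta$. So, when jobs start as early as possible, a tardy job has a tardiness of at least $\eta$. Give the hard jobs an integer weight greater than $1/\eta$ times the cost of one canonical schedule. Then some optimal schedule is proper. By the claim and $f^*\le f$, some optimal schedule is canonical. The lemma follows from (\ref{final}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Apply Lemmas \ref{l1}, \ref{l2} and \ref{l3}. The instance has $O(L^2U)=O(8^\Delta2^{\ell/(k-1)}N)$ jobs. Since $\min E$ is a non-negative integer, the answer is yes exactly if $\mathrm{OPT}<Y+1/2$. Multiply all times by $1/\eta$, all weights by 2, and the threshold by $2/\eta$. This gives integer job data with $p=1/\eta$.

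We have $\max\mathcal K<m^k\le n^k$, and $E$ combines only $k+2$ groups. Whenever a constant has to exceed the values of a function, we bound that function by the sum of the largest absolute values of its terms. A constant number of such choices are made one after another, and $\zeta_i\le\frac87(\Gamma_1^*+\frac12)$. Hence all numbers are bounded by $n^{O(1)}$ and have a common denominator of that size. The tables have $O(LU)$ elements in total. The $\zeta_i$ are found with running sums, and $Y$ is found by evaluating (\ref{final}) on one canonical schedule. So the transformation takes $n(\log n)^{O(1)}$ time.
\end{proof}

\section{Concluding Remarks}

The $O(n^5)$ bound of \cite{GW} has been lowered to $O(n^3\log n)$ for total weighted completion time and to $O(n^{7/2})$ for total weighted tardiness, without the assumption of equal processing times. For weighted tardiness with equal processing times and ordered due dates, the bound is $O(n^3\log n)$. A smaller exponent in this case would yield both algorithms of Corollary~\ref{cor}.

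Two questions are not settled by these results.
\begin{itemize}
\item For arbitrary due dates, the conditional lower bound has the exponent 3, while the algorithm has the exponent $7/2$. What is the true exponent?
\item The reduction depends on due dates. Can total weighted completion time be minimized in $O(n^{3-\varepsilon})$ time for some $\varepsilon>0$?
\end{itemize}

\end{document}
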